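# Embedded Self Predictions Can Overfit When Action Values Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedded self-prediction (ESP) agent explains its preferences through generalized value functions (GVFs) of its own greedy policy. It learns the policy and the GVFs from the same data, and we ask whether such GVFs generalize. Consider tabular MDPs with $S$ states, effective horizon $H$, and $N$ samples per state-action pair. Up to logarithmic factors, Q-values are known to have error $\sqrt{H^3/N}$. We show that the worst-case GVF error is instead $\min\{H,\sqrt{H^3S/N}\}$, even with two actions, three features, and a linear combining function. The key idea is that exact planning in an empirical MDP can be made to run an arbitrary Boolean circuit on its own samples. As a result, a sound explanation can state the reverse of the truth. With fewer than about $\sqrt S$ samples per pair, no estimator can reliably recover the true GVFs from the agent's data. A softmax temperature $\tau$ replaces $S$ in the error rate by $\min\{S,\log(1/\tau)\}$, and this is also tight.

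## 1 Introduction

The ESP model of Lin et al. (2021) computes action values from predictions of the agent's own future behavior, and then shows those predictions to a user as the reasons for a preference. The explanations are sound, meaning that they account exactly for the agent's computation. Whether they are true depends on whether the predictions hold in the environment.

There is a reason for doubt. The policy is chosen using the replay buffer, and its future is then predicted from the same buffer. For the reward, this reuse is known to be harmless in tabular MDPs: solving the empirical MDP is minimax optimal, with no smoothing and no held-out data (Azar et al., 2013; Zurek & Chen, 2025). We ask whether the same holds for the other things that the agent predicts about itself.

Our first contribution is a tight answer. In the worst case, accurate self-predictions need a factor of about $S$ more samples than accurate Q-values. We also determine how this factor falls as the greedy policy is softened. Our second contribution is an environment in which all Q-values are accurate, yet the only reason given for a preference is really a disadvantage of the preferred action. Our third contribution shows that a better estimator cannot in general repair the problem, because the buffer may not contain the information. All three lower bounds come from one construction, which compiles a Boolean circuit into an MDP.

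**Why Not Hold Out Data?** Fresh samples would give accurate GVFs for any fixed policy. However, those GVFs would not be the ones that produced the agent's preferences, so the explanations would no longer be sound. If they were fed back into the combining function, the policy would depend on the fresh samples too. Data reuse is therefore built into the ESP model.

## 2 Fitted Self-Prediction Model

Consider an MDP with $S$ states, at most $A$ actions per state, and transition function $T$. The rewards $R(s,a)\in[0,1]$ and features $F(s,a)\in[0,1]^n$ are known. As in the experiments of Lin et al., rewards and features share a discount factor $\gamma$. We assume $1/2\le\gamma<1$ and put $H=1/(1-\gamma)$.

The GVF $Q_F^\pi(s,a)$ is the expected discounted sum of $F$ when the agent takes $a$ in $s$ and then follows $\pi$. We write $V_F^\pi(s)$ for its average over $a\sim\pi(\cdot\mid s)$. An ESP model has the form $\hat Q=\hat C(\hat Q_F)$, where $\hat C$ is the combining function.

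**Fitting a Replay Buffer.** The buffer holds $N$ independent next states for each state-action pair, with empirical distribution $\hat T$. We study the point at which ESP-DQN has finished training on this buffer, so that each prediction equals the average of its training targets.

**Definition 1 (Fitted Model).** The fitted model at temperature $\tau\in[0,1]$ is the solution of
$$
\begin{aligned}
\hat Q(s,a)&=R(s,a)+\gamma\sum_{s'}\hat T(s,a,s')\max_{a'}\hat Q(s',a'),\\
\hat Q_F(s,a)&=F(s,a)+\gamma\sum_{s',a'}\hat T(s,a,s')\,\hat\pi(a'\mid s')\,\hat Q_F(s',a').
\end{aligned}
$$
For $\tau=0$, the policy $\hat\pi$ is greedy for $\hat Q$, with ties broken by any rule that depends only on the buffer. For $\tau>0$, we take $\hat\pi(a\mid s)\propto\exp(\hat Q(s,a)/\tau)$. The *self-prediction error* is
$$\mathrm{err}=\big\|\hat Q_F-Q_F^{\hat\pi}\big\|_\infty .$$

The case $\tau=0$ is that of Lin et al., and $\mathrm{err}$ is the max-norm version of the GVF error they measure by simulation. It compares $\hat Q_F$ with the true GVF of the *learned* policy. The agent is not required to identify the optimal policy.

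**Linear Combining Functions.** If $R=w\cdot F$ and $\tau=0$, then $\hat Q=w\cdot\hat Q_F$. The fitted model is then exactly an ESP model with a linear combining function, as in reward decomposition (Juozapaitis et al., 2019). For $\tau>0$ the identity holds to within $H\tau\log A$, since a softmax choice loses at most $\tau\log A$ per step.

We call an MDP *simple* if it has at most two actions per state, three features, and reward $R=(f_1+f_2+f_3)/2$. All our lower bounds use simple MDPs and hold for every tie-breaking rule.

## 3 Accuracy of Fitted GVFs

We begin with the upper bound, which adapts established techniques (see Section 5).

**Theorem 1.** *For every MDP and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathrm{err}=O\Big(\sqrt{H^3\iota/N}\Big),\qquad
\iota=\min\Big\{S\log\frac{2SA}{\delta},\ \log\frac{2nSAHN}{\tau\delta}\Big\}.
$$

The first term in $\iota$ is the price of evaluating every policy at once. One might expect it to be wasteful for the single greedy policy, and the dependence on $\tau$ to be an artifact of the proof. Our main result shows that both terms are necessary.

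**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds for all sufficiently large $N$. For every $H\ge2$ and every integer $m$ with $100\le m\le N/H$, there is a simple MDP with at most $m\log^{c_0}N$ states in which*
$$
\mathbb E[\mathrm{err}]\ \ge\ \tfrac1{40}\sqrt{H^3m/N}
\qquad\text{for all } 0\le\tau\le\exp(-m\log^{c_0}N).
$$

**Corollary 1.** *Let $D=\min\{S,\log(1/\tau)\}$, $A\ge2$, and $n\ge3$. Suppose that $N\ge100H$ is sufficiently large and $D\ge100\log^{c_0}N$. Then the worst-case expected self-prediction error over MDPs with at most $S$ states is*
$$\min\Big\{H,\ \sqrt{H^3D/N}\Big\},$$
*up to a factor polylogarithmic in $nSAN$.*

The corollary follows by taking $\delta=1/N$ in Theorem 1 and $m=\lfloor\min\{N/H,\,D/\log^{c_0}N\}\rfloor$ in Theorem 2. The theorems are proved in Appendices A–C.

Thus, ignoring logarithms, a greedy agent needs $H^3/\epsilon^2$ samples per pair for $\epsilon$-accurate Q-values and $SH^3/\epsilon^2$ for $\epsilon$-accurate GVFs. A temperature as small as $N^{-10}$ removes the extra factor.

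**Where the Overfitting Comes From.** The samples at a pair $(s,a)$ affect the policy only through the number $\hat Q(s,a)$. This number can store all the sample counts in its binary digits. We build an MDP in which the Bellman equations extract those digits and route each successor of $(s,a)$ according to how often it was sampled.

The difficulty is that the extraction needs exact arithmetic, while every stochastic transition used to perform it is itself estimated with noise. We obtain exact weights by letting the planner choose among many rare transitions, so that the best one has usually been observed exactly once. Medians then correct the remaining faults.

## 4 Contrastive Explanations from Fitted GVFs

For a linear combining function, feature $i$ contributes $w_i\Delta_i$ to the preference for $a$ over $a'$, where $\Delta=\hat Q_F(s,a)-\hat Q_F(s,a')$. A minimal sufficient explanation (MSX) is a smallest set of positive contributions that outweighs all the negative ones.

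**Reversed Explanations.** The error of Section 3 can corrupt the explanation of a large and correct preference.

**Theorem 3.** *Let $\tau=0$ and $100\le H\le N$. There is a simple MDP with $N\log^{O(1)}N$ states, and a state $s$ with actions $a,a'$, such that with probability $1-o(1)$ as $N\to\infty$:*

1. *$\|\hat Q-Q^*\|_\infty\le1/N$ and $\hat Q(s,a)-\hat Q(s,a')\ge H/10$.*
2. *The reported difference $\hat Q_F(s,a)-\hat Q_F(s,a')$ is within $0.03H$ of $(0.6,-0.4,0)H$ in every coordinate.*
3. *The true difference $Q^{\hat\pi}_F(s,a)-Q^{\hat\pi}_F(s,a')$ is within $0.03H$ of $(-0.4,0.6,0)H$ in every coordinate.*

*In particular, the reported MSX is $\{1\}$, while the true MSX is $\{2\}$ and feature 1 counts against $a$.*

**Other Estimators.** One could try to audit a trained agent by cross-validation or by a bootstrap over its buffer. The next result limits every such method.

**Theorem 4.** *Let $\tau=0$ and $2\le H\le N$, with $N$ sufficiently large. There is a family of simple MDPs with $N^2\log^{O(1)}N$ states, differing only in their transitions, with the following property. For every possibly randomized estimator that sees the buffer and $\hat\pi$, there is a member of the family on which its estimate of $Q_F^{\hat\pi}$ has max-norm error at least $H/5$ with probability at least $0.49$.*

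For constant $H$, about $\sqrt S$ samples per pair are therefore necessary to predict the greedy agent's future from its own data. By Theorem 1, $O(\log S)$ samples per pair suffice for this accuracy in simple MDPs at temperature $1/N$.

## 5 Related Work

Azar et al. (2013) established the rate $\sqrt{H^3/N}$ for Q-values by a total variance argument. Agarwal et al. (2020) introduced a leave-one-out analysis of the empirically optimal policy, and Li et al. (2020) extended it to all accuracies by randomly perturbing the rewards. Zurek & Chen (2025; 2026) showed that the perturbation is unnecessary and sharpened the bound. These results concern the reward being optimized. Theorem 2 shows that they do not extend to its components.

The closest work is on constrained MDPs, where a data-dependent policy must be evaluated on a second reward. HasanzadeZonuzy et al. (2021) pay an extra factor of $S$. Vaswani et al. (2022) remove it using a reward perturbation, which they describe as a technical requirement. Theorem 1 is a version of these two bounds for softmax policies. We know of no earlier lower bound showing that, for evaluating a second reward, either smoothing or the factor $S$ is needed.

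That one exact answer can encode a whole data set is folklore in adaptive data analysis, where bounded description length is a standard remedy (Dwork et al., 2015). Gastpar et al. (2023) use linear functions over finite fields to show that the risk of some learning algorithms cannot be estimated from their training data. Theorem 4 uses a related idea, in the form of secret sharing (Shamir, 1979). In our setting the learner is fixed to be exact planning, so the environment must force it to perform the decoding.

Our construction also borrows digit extraction and the tent map from neural network theory (Bartlett et al., 1998; Telgarsky, 2016), the representation of networks by differences of convex functions (Zhang et al., 2018), and multiplexing (von Neumann, 1956). Fearnley & Savani (2015) simulate circuits by policy iteration in MDPs whose transitions are known exactly.

## 6 Summary

We determined, up to logarithmic factors, how well a fitted tabular ESP model predicts its own behavior. A greedy agent can have accurate Q-values and sound explanations that are false, and its data may be insufficient to correct them. A very small temperature restores the usual rate.

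The lower bounds are worst-case statements. The environments depend on $N$, carry large logarithmic overheads, and rely on exponentially small action gaps, so we do not claim that the effect occurs in existing benchmarks. We also do not know the sharp threshold for arbitrary estimators. For constant $H$, Theorems 1 and 4 place it between about $\sqrt S$ and $S$ samples per pair.

## A Upper Bound Proof

We use the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1). If $N$ i.i.d. variables in $[0,h]$ have empirical standard deviation $\nu$, then with probability at least $1-3e^{-x}$ their average is within $\nu\sqrt{2x/N}+3hx/N$ of their expectation.

For a feature $f$, let $Q=Q_f^{\hat\pi}$ and $V=V_f^{\hat\pi}$ be its true GVFs. Put $e=(\hat T-T)V$, and let $\nu(s,a)$ be the standard deviation of $V$ under $\hat T(s,a,\cdot)$.

**Lemma 1.** *With probability at least $1-\delta$, for all features and all pairs $(s,a)$,*
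$$|e(s,a)|=O\big(\nu(s,a)\sqrt{\iota/N}+H\iota/N\big).$$

*Proof.* Suppose $\iota$ equals its first term. Apply the inequality to the indicator of each next state, with $x=\log(3S^2A/\delta)$. At each pair, subtract the constant $\hat TV$ from $V$ and use Cauchy–Schwarz:
$$
|e|\le\sum_{s'}\Big(\sqrt{2\hat T(s,a,s')x/N}+3x/N\Big)\,|V(s')-\hat TV|
\le\nu\sqrt{2Sx/N}+3SHx/N .
$$

Now suppose $\iota$ equals its second term, and fix $(s,a)$. For $u\in[0,H]$, let $Q^u$ solve the equations for $\hat Q$, with the equation at $(s,a)$ replaced by $Q^u(s,a)=u$. By contraction, $Q^u$ is unique and $\|Q^u-Q^{u'}\|_\infty\le|u-u'|$. It is independent of the samples at $(s,a)$, and it equals $\hat Q$ when $u=\hat Q(s,a)$.

Let $V^u$ be the true state GVF of the softmax policy of $Q^u$. The policies for $u$ and $u'$ differ by at most $2|u-u'|/\tau$ in $\ell_1$ at each state, so $\|V^u-V^{u'}\|_\infty\le2H^2|u-u'|/\tau$.

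Condition on the samples at the other pairs, and apply the inequality to $V^u$ for each $u$ in a grid of spacing $\tau/(2HN)$. A union bound over the grid, the features, and the pairs needs $x=O(\iota)$. Some grid point has $\|V-V^u\|_\infty\le H/N$. Replacing $V^u$ by $V$ changes $e$ by at most $2H/N$ and $\nu$ by at most $H/N$. ∎

*Proof of Theorem 1.* Let $P$ be the transition matrix on state-action pairs given by $\hat T$ and $\hat\pi$, and let $U=(I-\gamma P)^{-1}$. The rows of $U$ are nonnegative and sum to $H$. Since $Q=f-\gamma e+\gamma PQ$, we have $\hat Q_f-Q=\gamma Ue$. It suffices to bound $E=\|U|e|\|_\infty$.

With squares taken entrywise, Jensen's inequality gives $\nu^2\le PQ^2-(PQ)^2$. Hence
$$
\gamma\nu^2\le-(I-\gamma P)Q^2+Q^2-(\gamma PQ)^2\le-(I-\gamma P)Q^2+2H(1+|e|).
$$
Applying $U$ gives $U\nu^2\le4H(H+E)$, and Cauchy–Schwarz gives $U\nu\le2H\sqrt{H+E}$. By Lemma 1,
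$$E=O\big(H\sqrt{(H+E)\iota/N}+H^2\iota/N\big).$$
Solving for $E$ yields $E=O(\sqrt{H^3\iota/N}+H^2\iota/N)$. If $H\iota\le N$, the first term dominates. Otherwise the theorem follows from $\mathrm{err}\le H$. ∎

## B Programming the Greedy Policy

From now on $N$ is large and $2\le H\le N$. The notation $\tilde O$ hides absolute powers of $\log N$, and all estimates are uniform in $H$.

A *program* consists of integers $K,m,b\ge1$, integer weights $0\le W_1,\dots,W_m<2^b$, and a Boolean circuit $G$ of fan-in two. The circuit maps $K$ nonnegative integers below $N2^b$ to $m$ bits. The size of the program is $g=Kb+m+|G|$.

The MDP for a program has *sources* $x_1,\dots,x_K$ and *outputs* $y_1,\dots,y_m$. Source $x_i$ has one action, whose transition may be any distribution on $\{x_i,y_1,\dots,y_m\}$. Each output has actions $0$ and $1$. Let $c_{ij}$ be the number of sampled transitions from $x_i$ to $y_j$, and put
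$$J_i=\sum_jc_{ij}W_j,\qquad(G_1,\dots,G_m)=G(J_1,\dots,J_K).$$

**Lemma 2.** *For every program of size $g\le N^3$, the sources and outputs can be extended to an MDP with $\tilde O(g)$ states, at most two actions per state, a reward $r\in[0,1]$, and a feature $f\in\{0,1\}$. The extension does not depend on the source distributions, and $r=f=0$ at the sources. There are events $\mathcal E,\mathcal E_1,\dots,\mathcal E_m$, determined by the samples away from the sources, with*
$$\Pr(\mathcal E)\ge1-1/N,\qquad\Pr(\mathcal E_j)\ge1-O(1/\log N),$$
*such that:*

1. *On $\mathcal E$, for every policy $\pi$ and every $j$, both the true and the empirical value of $V_f^\pi(y_j)$ are within $\eta H$ of $H\pi(1\mid y_j)$, where $\eta=O(\log N/N)$.*
2. *On $\mathcal E\cap\mathcal E_j$, we have $\hat Q(y_j,G_j)-\hat Q(y_j,1-G_j)\ge\exp(-\tilde O(g))$.*

That is, the greedy agent writes the result of the circuit into its actions, and the feature records those actions.

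*Proof.* Write $[X]=\max_a\hat Q(X,a)$ for the fitted value of a state $X$. Rewards are zero and transitions are deterministic unless stated otherwise. Let $z_0,z_1$ be absorbing states, so $[z_0]=[z_1]=0$. Let $d$ be the least odd integer with $d\ge\log_2N$, and let $L=2^\ell$ be the least power of two with $L\ge d^6$. Put $\alpha=1/N$ and $\mu=\gamma^{\ell+1}\ge1/(2L)$.

**Mixers.** For distinct states $X,Y$, the state $\mathrm{Mix}(X,Y)$ is the root of a new binary tree of choices of depth $\ell$. Each of its $L$ leaves has one action, which moves to $X$ with probability $L^{-3/4}/N$ and otherwise to $Y$. The *count* of a leaf is the number of its samples equal to $X$.

Call the mixer *exact* if its largest count is $1$. This fails with probability at most
$$e^{-L^{1/4}}+\tfrac12L\cdot L^{-3/2}\le d^{-3}.$$
If the mixer is exact and $[X]\ge[Y]$, then
$$[\mathrm{Mix}(X,Y)]=\mu\big(\alpha[X]+(1-\alpha)[Y]\big).\tag{1}$$

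A given count is at least $d$ with probability at most $1/d!=N^{-\omega(1)}$. The event $\mathcal E$ will require every count to be below $d$, and we assume this from now on. Since $d/N\le1/8$, every mixer, exact or not, satisfies
$$[X]\le\rho,\quad[Y]\le\rho'\le\rho\quad\Longrightarrow\quad[\mathrm{Mix}(X,Y)]\le\tfrac18\rho+\tfrac78\rho'.\tag{2}$$

**Adders.** Suppose $[X],[Y]\le\rho$ for a known *cap* $\rho\le1$. Let $X_\rho$ be a new state that pays $\rho$ and moves to $z_0$. Define
$$\mathrm{Add}(X,Y)=\mathrm{Mix}\big(\mathrm{Mix}(X_\rho,X),\ \mathrm{Mix}(Y,z_0)\big).$$
By (2), its value is at most $\rho/4$. If the three mixers are exact, the two inner values are $\mu(\alpha\rho+(1-\alpha)[X])$ and $\mu\alpha[Y]$. The first is at least the second, so (1) gives
$$[\mathrm{Add}(X,Y)]=\mu^2\alpha^2\rho+\mu^2\alpha(1-\alpha)\big([X]+[Y]\big).$$

**Cells.** A *signal* is a pair of states $(X^+,X^-)$, and it *carries* the number $[X^+]-[X^-]$. Swapping the states negates this number.

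A *cell* takes signals $(X^+,X^-)$ and $(Y^+,Y^-)$ carrying $x$ and $y$, and creates a signal $(Z^+,Z^-)$. The state $Z^+$ chooses between $\mathrm{Add}(X^+,Y^-)$ and $\mathrm{Add}(X^-,Y^+)$. The state $Z^-$ moves to $\mathrm{Add}(X^-,Y^-)$. All three adders use the same cap $\rho$, so $[Z^\pm]\le\rho/4$. If the nine mixers are exact, the new signal carries
$$\lambda\max(x,y),\qquad\lambda=\gamma\mu^2\alpha(1-\alpha)\in[N^{-2},1/4].$$
By swapping, a cell can also compute $\lambda\min(x,y)$.

**Gates.** A *bundle* is a list of $d$ signals. It carries $x$ if more than half of its signals carry exactly $x$.

A *median unit* applies the odd-even transposition sorting network to a bundle and returns the middle signal. It has $d$ layers of $d$ cells, where an idle wire passes through a cell with two equal inputs. If its mixers are exact and the bundle carries $x$, its output carries $\lambda^dx$.

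A *module* applies a median unit to each of two bundles and joins the results with a cell. It then adds a chosen constant $h$, by paying $|h|$ on every action of $Z^+$ if $h>0$, or of $Z^-$ if $h<0$. A module has $9(2d^2+1)$ mixers, so all of them are exact except with probability at most $27/d$.

A *gate* consists of $d$ separate copies of a module, whose outputs form a new bundle. It *fails* if more than half of the copies contain an inexact mixer. This has probability at most $2^d(27/d)^{d/2}=N^{-\omega(1)}$.

Let $\mathcal E$ be the event that no gate fails and all counts are below $d$. We will use at most $N^4$ states, so $\Pr(\mathcal E)\ge1-1/N$. Consider a gate whose adders use a cap $\rho$ that bounds all its input states. On $\mathcal E$, it maps bundles carrying $x$ and $y$ to a bundle carrying
$$\Lambda\max(x,y)+h,\qquad\Lambda=\lambda^{d+1},\tag{3}$$
and all its output states have value at most $\rho/4+|h|$. A gate has $\tilde O(1)$ states, and $\log(1/\Lambda)=\tilde O(1)$.

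**Layout.** Put
$$B=b+\lceil10\log_2N\rceil,\qquad\sigma=4^{-(B+2)},\qquad\epsilon=2^{-b}N^{-4},\qquad\omega_j=(1+\epsilon W_j)/4.$$
For each source, form a bundle from $d$ copies of the signal $(x_i,z_1)$. Pass it through a chain of $B+2$ gates with equal inputs, $h=0$, and caps $1,1/4,1/16,\dots$. The resulting bundle carries $\Lambda^{B+2}[x_i]$, and its states have value at most $\sigma$.

These bundles feed an acyclic network of gates, described below. Its gates use the cap $\sigma$ and constants $|h|\le\sigma/2$, so the bound $\sigma$ is preserved. The network ends in one bundle for each output $y_j$. A separate median unit reduces that bundle to a signal $(Z_j^+,Z_j^-)$.

Both actions at $y_j$ pay $\omega_j$. Action $1$ moves to $\mathrm{Mix}(Z_j^+,z_1)$, and action $0$ moves to $\mathrm{Mix}(Z_j^-,z_0)$. Consequently,
$$\omega_j\le[y_j]\le\omega_j+\sigma.\tag{4}$$
With $c_i=\sum_jc_{ij}$ and $\kappa=N/(H-1)\in[1,N]$, the Bellman equation at a source reads
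$$[x_i]=\frac{\sum_jc_{ij}[y_j]}{\kappa+c_i}.\tag{5}$$

The first cap assumed $[x_i]\le1$, which we now verify. Let $u=\max\{1,\max_i[x_i]\}$. Apart from the loops at $z_0,z_1$, every cycle passes through a source. Induction using (2) therefore proves all the cap bounds above with an extra factor $u$. Then (5) gives $[x_i]\le\max_j[y_j]\le1/2+u\sigma<u$ for every $i$, so $u=1$.

**Encoding.** By (4) and (5),
$$\frac v4\le[x_i]\le\frac v4+\sigma,\qquad\text{where } v=\frac{c_i+\epsilon J_i}{\kappa+c_i}.$$
Since $\epsilon J_i\le N^{-3}$, we have
$$1-v\ge\frac1{4N},\qquad\Big|\frac{\kappa v}{1-v}-c_i\Big|\le\frac4{N^2},\qquad J_i=\frac{(\kappa+c_i)v-c_i}{\epsilon}.$$
Errors of $O(2^{-B})$ in $v$ and $\kappa$ change $\kappa v/(1-v)$ and the expression for $J_i$ by $O(N^{-5})$. Given such approximations, rounding recovers first $c_i$ and then $J_i$.

The quotient $\kappa v/(1-v)$ is needed only to $O(\log N)$ digits. The remaining work is a constant number of additions and multiplications of $O(B)$-bit numbers. Multiplication has Boolean circuits of size $O(B\log B\log\log B)$ (Schönhage & Strassen, 1971), so the recovery takes $\tilde O(B)$ Boolean gates.

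**Digit Extraction.** There are at most $(N+1)N2^b\le2^B$ possible values of $v$. Choose $\theta\in[0,2^{-B})$ so that every possible $v/4+\theta$ is at distance at least $2\sigma$ from $2^{-B}\mathbb Z$. This excludes a set of measure at most $2^B\cdot4\sigma<2^{-B}$, so such a $\theta$ exists. Then $t=[x_i]+\theta$ lies in $(0,1)$, at distance at least $\sigma$ from $2^{-B}\mathbb Z$.

Let $\beta_1,\beta_2,\dots$ be the binary digits of $t$, and set $\beta_0=1$. Define $t_0=2t-1$ and $t_{k+1}=2|t_k|-1$. With braces denoting the fractional part, induction gives
$$t_k=(2\beta_k-1)\big(2\{2^kt\}-1\big).$$
For $k<B$, it follows that $|t_k|\ge\sigma$, and that $t_k>0$ exactly when $\beta_{k+1}=\beta_k$.

Put $\Lambda_k=\Lambda^{B+2}(\Lambda/2)^{k+1}$. By (3), one gate with $h=\Lambda_0(2\theta-1)$ turns $\Lambda^{B+2}[x_i]$ into $\Lambda_0t_0$. A gate with inputs $\pm\Lambda_kt_k$ and $h=-\Lambda_{k+1}$ produces $\Lambda_{k+1}t_{k+1}$. All these constants satisfy $|h|\le\sigma/2$.

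**Logic.** Read a positive number as true and a negative number as false. A gate with $h=0$ is then an OR, and a swap is a NOT. From the signs of $t_0,\dots,t_{B-1}$ we compute $\beta_1,\dots,\beta_B$, which determine $v$ to within $O(2^{-B})$. We then recover each $J_i$ and apply $G$.

The whole network has $\tilde O(g)$ gates. The output of a logic gate has magnitude at least $\Lambda$ times the smaller input magnitude. On $\mathcal E$, the bundle for $y_j$ therefore carries a number of magnitude at least $\exp(-\tilde O(g))$, which is positive exactly when $G_j=1$.

Let $\mathcal E_j$ be the event that the last median unit for $y_j$ and the two mixers at $y_j$ contain only exact mixers. It fails with probability $O(1/d)$. On $\mathcal E\cap\mathcal E_j$, equation (1) gives
$$\hat Q(y_j,1)-\hat Q(y_j,0)=\gamma\mu\alpha\big([Z_j^+]-[Z_j^-]\big),$$
which proves the second claim.

**The Feature.** Let $f=1$ at each pair $(y_j,1)$, throughout each tree $\mathrm{Mix}(Z_j^+,z_1)$, and at $z_1$. Let $f=0$ elsewhere. After action $a\in\{0,1\}$ at $y_j$, the feature equals $a$ forever, unless the chosen leaf moves to $Z_j^\pm$. This has probability at most $d/N$ in the true MDP, and also in the empirical MDP on $\mathcal E$. The first claim follows with $\eta=d/N$. ∎

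## C Lower Bound Proofs

We make the MDP of Lemma 2 simple by setting
$$F=(f,\ 1-f,\ r/N^2),\qquad R=\tfrac12+r/(2N^2).$$
This multiplies all action gaps by $1/(2N^2)$, so the gap in Lemma 2 is still at least $\exp(-\tilde O(g))$.

Write $\pi_j=\hat\pi(1\mid y_j)$. If $\tau$ is at most $1/N$ times this lower bound on the gap, then $|\pi_j-G_j|\le e^{-N}$ on $\mathcal E\cap\mathcal E_j$. These events are independent of the source samples. Hence, uniformly over $j$, the source distributions, and the source samples,
$$\mathbb E\big[\,|\pi_j-G_j|\ \big|\ \text{source samples}\big]=o(1).\tag{6}$$

*Proof of Theorem 2.* Use one source $x$, which moves to each of $m$ outputs with probability $1/(Hm)$ and otherwise stays in place. Let $c_j$ be the number of sampled moves to $y_j$, let $c=\sum_jc_j$, and let $\bar c=\mathbb Ec_j=N/(Hm)\ge1$.

Take $W_j=M^{j-1}$, where $M$ is the least power of two above $N$. The $c_j$ are then the base-$M$ digits of $J_1$. Let $G_j=1$ exactly when $c_j>\bar c$. This program has size $\tilde O(m)$. For a suitable $c_0$, the bound on the number of states holds and (6) applies.

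Equation (5) also holds for the GVF of $f$, using the sampled counts in the empirical MDP and their means in the true MDP. By Lemma 2, on $\mathcal E$ we have $\mathrm{err}\ge H(\Gamma-2\eta)$, where
$$
\Gamma=\frac{\sum_jc_j\pi_j}{\kappa+c}-\frac{\sum_j\bar c\,\pi_j}{\kappa+m\bar c}
\ \ge\ \frac{\sum_j(c_j-\bar c)\pi_j-|c-m\bar c|}{\kappa+m\bar c}.
$$
The inequality uses $\sum_jc_j\pi_j\le\kappa+c$.

A binomial variable with parameters $N\ge2$ and $p\in[1/N,1-1/N]$ has mean absolute deviation at least $\sqrt{Np(1-p)/2}$ (Berend & Kontorovich, 2013). Thus $\mathbb E|c_j-\bar c|\ge\sqrt{\bar c}/2$. Since $\mathbb E[(c_j-\bar c)G_j]=\frac12\mathbb E|c_j-\bar c|$, equation (6) gives
$$\mathbb E[(c_j-\bar c)\pi_j]\ge\big(\tfrac12-o(1)\big)\,\mathbb E|c_j-\bar c|\ge\sqrt{\bar c}/5 .$$
Also $\mathbb E|c-m\bar c|\le\sqrt{m\bar c}\le m\sqrt{\bar c}/10$, because $m\ge100$. Finally, $\kappa+m\bar c\le3N/H$. Therefore
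$$\mathbb E\,\Gamma\ge\frac{m\sqrt{\bar c}}{10}\cdot\frac H{3N}=\frac1{30}\sqrt{\frac{Hm}N}.$$
As $\Gamma\le1$, we obtain $\mathbb E[\mathrm{err}]\ge H(\mathbb E\,\Gamma-2\eta-1/N)$. The last two terms are $o(N^{-1/2})$, which proves the theorem. ∎

*Proof of Theorem 3.* Use one source $x$ that moves uniformly to one of $m=100N$ outputs. Take the weights from the previous proof, and let $G_j=1$ exactly when $c_j>0$. The program has size $\tilde O(N)$.

Add a state $s$ with two actions. Action $a$ has features $(0,1,0)$ and moves to $x$. Action $a'$ has features $(0.4,0.4,0)$ and moves to a new absorbing state with those same features. In both the true and the empirical MDP, the Q-values for $a'$ and this absorbing state are $0.4H$. All other Q-values lie in $[H/2,\ H/2+1/N]$. This proves the first claim.

We have $\sum_j(c_j/N)G_j=1$ and $\sum_jG_j/m\le0.01$. By (6) and Markov's inequality, with probability $1-o(1)$, replacing $G_j$ by $\pi_j$ changes both sums by $o(1)$. Lemma 2 then gives
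$$\hat Q_{f_1}(s,a)\ge(\gamma^2-o(1))H\ge0.97H,\qquad Q^{\hat\pi}_{f_1}(s,a)\le0.02H.$$
In both MDPs, the first two GVFs at $(s,a)$ sum to $H$, and the third lies in $[0,1/N]$. Subtracting $(0.4,0.4,0)H$ proves the other two claims. ∎

*Proof of Theorem 4.* Take a prime $q\in[100N,200N]$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Let $k$ be the most likely number of distinct values among $N$ uniform draws from $\mathbb F_q$. It occurs with probability at least $1/N$.

Use $K=10N$ sources and $q^2$ outputs $y_{\xi,\zeta}$, indexed by $\mathbb F_q^2$. A member of the family is specified by polynomials $\phi_1,\dots,\phi_K$ over $\mathbb F_q$ of degree at most $k$. Source $x_i$ moves to $y_{\xi,\phi_i(\xi)}$, with $\xi$ uniform.

Let $M$ be the least power of two above $Nq$, and put $W_{\xi,\zeta}=M^{2\xi}(1+M\zeta)$. For each $\xi$, two base-$M$ digits of $J_i$ give the number of times $\xi$ was drawn and that number multiplied by $\phi_i(\xi)$. Thus $J_i$ reveals the observed points of $\phi_i$, and $Kb=\tilde O(N^2)$.

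The circuit finds the first source $I$ whose set $\Xi$ of observed values of $\xi$ has size exactly $k$. Such a source exists with probability at least $1-e^{-10}$, and otherwise the circuit returns zeros. Let $\psi$ be the polynomial of degree below $k$ through the observed points of $\phi_I$, and let $Z(\xi)=\prod_{\xi'\in\Xi}(\xi-\xi')$. For $\xi\notin\Xi$, define
$$G_{\xi,\zeta}=\text{the parity of the field element }\ \frac{\zeta-\psi(\xi)}{Z(\xi)},$$
and let the other output bits be zero. Lagrange interpolation evaluates $\psi$ and $Z$ at all points in $O(q^2)$ field operations. The program therefore has size $\tilde O(N^2)$.

Now draw the polynomials independently and uniformly. When $I$ exists, $\phi_I=\psi+\chi Z$ for some $\chi\in\mathbb F_q$. All $q$ choices give the buffer the same likelihood, so $\chi$ is uniform given the buffer. For every $\xi\notin\Xi$, the bit $G_{\xi,\phi_I(\xi)}$ is the parity of $\chi$.

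Apply (6) conditionally on the polynomials, followed by Markov's inequality and Lemma 2. Since $|\Xi|\le q/100$, outside an event of probability $o(1)$ the true GVF at $x_I$ satisfies
$$\big|Q_{f_1}^{\hat\pi}(x_I)-\gamma H\cdot\mathrm{parity}(\chi)\big|\le0.02H.$$

Any estimate of this GVF is at distance at least $\gamma H/2\ge H/4$ from one of $0$ and $\gamma H$. Given the buffer and the estimator's randomness, each parity has probability at least $1/2-1/(2q)$. The error therefore exceeds $H/5$ with probability at least
$$(1-e^{-10})\Big(\frac12-\frac1{2q}\Big)-o(1)>0.49 .$$
This holds on average over the family, and hence for some member of it. ∎
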